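# Entropy Calibration at Every Position in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is entropy calibrated if the entropy of its generations matches its log loss on real text. Trained models fail this test because their entropy drifts as generation proceeds. Existing guarantees for whole generations control only the sum of the gaps over all positions, and they need either an intractable normalization or a regression oracle. We give an oracle-free algorithm that calibrates all positions simultaneously and does not increase the total log loss. For any constant $m>0$, it runs in time polynomial in the length, the vocabulary size and $1/\epsilon$. The gap is at most $\epsilon$ wherever the base model's loss is at least $m$ above zero and at least $m$ below the loss of uniform guessing, and at most $m+\epsilon$ elsewhere. The output is an ordinary autoregressive model when prompts rarely repeat, and a model with a public random seed in general. The algorithm uses Boltzmann policies with one temperature per position, for which we construct a substitute that needs only a constant number of nested rollouts.

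## 1 Introduction

Autoregressive models are trained on prefixes of real text and then run on prefixes that they wrote themselves. Braverman et al. (2020) observed one consequence. The log loss on real text stays roughly level along a document, while the entropy of generated text climbs. Truncating the next-token distribution (Holtzman et al., 2020) suppresses the climb but raises the log loss. This leads to the question of whether the drift can be removed efficiently at no cost in log loss.

Braverman et al. (2020) showed that one sequence-level temperature matches total entropy to total log loss, but it requires normalizing over all sequences. Cao et al. (2025) obtained a polynomial-time procedure, assuming an oracle that learns to predict future entropy. Both theorems bound the *sum* of the gaps over positions, so a deficit early in the text can cancel an excess later. Example 2.1 gives a model that both procedures leave unchanged although it has a constant gap at every position but the first. As Cao et al. point out, a model without error accumulation should match its log loss at all generation steps. We study this stronger requirement.

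**Definition 1.1 (Informal).** A model is *position-wise calibrated* if, for each $t$, the entropy of its $t$-th generated token matches its log loss on the $t$-th token of real text.

We attach a multiplier $\beta_t$ to each position. For any multipliers, the Boltzmann policy with temperatures $1-\beta_t$ makes the Lagrangian nonpositive, whatever the data distribution. Its value function, however, contains $T$ nested nonlinear expectations. We show that all temperatures near $1$ can share one value recursion, which is linear after exponentiation. If the multipliers have bounded total size, only a constant number of positions remain to be nested. Otherwise a model without lookahead suffices. Our contributions are as follows.

1. **A shallow substitute for the Boltzmann policy.** We correct for a mismatch of temperatures one token at a time, with no error term (Lemma 3.1).
2. **An efficient response to all multipliers.** For every multiplier vector we construct a polynomial-time model whose Lagrangian is nearly nonpositive (Theorem 3.3).
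3. **Position-wise calibration without an oracle.** Algorithm 1 calibrates all positions at once without increasing the total log loss (Theorem 4.3 and Table 1).

**Table 1: Guarantees for entropy calibration with no increase in log loss**

| Reference | Quantity calibrated | Polynomial time | Oracle-free |
|---|---|---|---|
| Braverman et al. (2020), global | Sum over positions | ✗ | ✓ |
| Braverman et al. (2020), local | One-step lookahead from real prefixes | ✓ | ✓ |
| Cao et al. (2025) | Sum over positions | ✓ | ✗ |
| This paper | Each position of a generationᵃ | ✓ | ✓ |

ᵃ With the tolerances and assumptions of Theorem 4.3.

## 2 Problem Formulation

**Autoregressive models.** The vocabulary $\mathcal V$ has $V\ge2$ tokens, and $u$ is the uniform distribution on it. Data $(x,y)\sim p$ consist of a prompt $x$, which is a string of bounded length, and a response $y\in\mathcal V^T$. A *prefix at position $t$* is $z=(x,y_{<t})$, and $zv$ is its extension by the token $v$. A *model* $\pi$ assigns a distribution $\pi(\cdot|z)$ to each prefix. Define

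$$L_t(\pi)=\mathbb E_{(x,y)\sim p}[-\log\pi(y_t|x,y_{<t})],\qquad H_t(\pi)=\mathbb E_{x\sim p,\;y\sim\pi(\cdot|x)}[-\log\pi(y_t|x,y_{<t})].$$

The total loss is $L=\sum_tL_t$, and the gap at position $t$ is $\Delta_t=H_t-L_t$. We write $\mathrm{Ent}$ for the entropy of a probability vector and $|\nu|$ for the total mass of a nonnegative vector.

A *seeded model* is a family $\pi_\omega$ whose seed $\omega$ is drawn independently of the data. Its $L_t$ and $H_t$ are averages over $\omega$. Equivalently, the seed is appended to the prompt.

**Position-wise calibration.** We are given samples from $p$ and access to the next-token probabilities of a base model $q$. We seek $\tilde q$ with $L(\tilde q)\le L(q)$ and every $|\Delta_t(\tilde q)|$ small. Both training and the evaluation of $\tilde q(\cdot|z)$ must be efficient. We count calls to $q$, real operations (including $\exp$ and $\log$), random draws and hash evaluations.

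**Example 2.1.** Let $\mathcal V=\{0,1\}$ and $T=2k+1$, and let $q$ draw $y_1$ uniformly. After $y_1=0$, it draws $k$ independent bits of entropy $h_1$ and then $k$ of entropy $h_0<h_1$. After $y_1=1$, the two halves are swapped. Let $p$ be $q$ conditioned on $y_1=0$.

Then $\sum_t\Delta_t(q)=0$, so the best sequence-level temperature is $1$. Future entropy scaling also returns $q$, because both first tokens have the same future entropy and the later conditionals are correct. Yet $\Delta_t=-(h_1-h_0)/2$ throughout the first half and $\Delta_t=(h_1-h_0)/2$ throughout the second.

**Scores and Boltzmann policies.** Fix a reference model $g$ with positive probabilities and finite loss. For $\beta\in(-\infty,1]^T$, put $\tau_t=1-\beta_t$ and define the *score*

$$S_\beta(\pi)=\sum_t\big(\tau_tL_t(\pi)+\beta_tH_t(\pi)\big)-L(g),\tag{1}$$

with $0\cdot\infty=0$. When $L(\pi)$ is finite, the score equals $L(\pi)-L(g)+\beta\cdot\Delta(\pi)$.

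**Lemma 2.2.** *Fix a prompt. Let $\Phi$ be a function on its prefixes that vanishes on complete responses. Suppose that for each prefix $z$ at position $t$ and each token $v$,*

$$\log g(v|z)-\tau_t\log\pi(v|z)\le\Phi(z)-\Phi(zv)+\zeta,\tag{2}$$

$$\beta_t\,\mathrm{Ent}(\pi(\cdot|z))\le\sum_{v'}\pi(v'|z)\Phi(zv')-\Phi(z)+\zeta.\tag{3}$$

*Then the score conditional on this prompt is at most $2T\zeta$.*

*Proof.* Summing (2) along a real response gives the bound $\Phi(x)+T\zeta$. Summing (3) in expectation along a generated response gives the bound $-\Phi(x)+T\zeta$. Add the two. ∎

Let $\mathrm{soft}_\tau(f)=\tau\log\sum_ve^{f(v)/\tau}$ and $\mathrm{soft}_0=\max$. The entropy-regularized control problem with reward $\log g$ and temperatures $\tau_t$ has value

$$\Phi(z)=\mathrm{soft}_{\tau_t}\big(\log g(\cdot|z)+\Phi(z\,\cdot)\big),$$

and its optimal policy has Boltzmann form (Ziebart, 2010; Nachum et al., 2017). This pair satisfies (2) and (3) with $\zeta=0$, as the proof of Lemma 3.1 shows. The next section finds a pair that is cheaper to compute.

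## 3 Proposed Approach

We first define a value function that can be estimated by shallow rollouts. We then state the response theorem and describe the algorithm.

### 3.1 Common-Temperature Value Functions

Call position $t$ *mild* if $|\beta_t|\le1/4$ and *sharp* otherwise. Put $\kappa=3/4$. For a prefix $z$ at position $t$ and $\phi\in\mathbb R^{\mathcal V}$, define

$$\mathcal B_z(\phi)=\begin{cases}\mathrm{soft}_\kappa\big((\kappa+\beta_t)\log g(\cdot|z)+\phi\big),&t\text{ mild},\\ \mathrm{soft}_{\tau_t}\big(\log g(\cdot|z)+\phi\big),&t\text{ sharp}.\end{cases}\tag{4}$$

From now on, $\Phi$ is the solution of $\Phi(z)=\mathcal B_z(\Phi(z\,\cdot))$ that vanishes on complete responses. Each $\mathcal B_z$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in the supremum norm.

**Lemma 3.1.** *Given $g(\cdot|z)$ and $\phi$, one can compute in $O(V)$ operations a distribution $\pi$ such that, for all $v$,*

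$$\log g(v|z)-\tau_t\log\pi(v)\le\mathcal B_z(\phi)-\phi(v),\qquad \beta_t\,\mathrm{Ent}(\pi)\le\langle\pi,\phi\rangle-\mathcal B_z(\phi).\tag{5}$$

*If $\beta_t=1$, then $\pi$ is a point mass.*

**Lemma 3.2.** *Let $\Lambda\ge1$, $\|\beta\|_1\le\Lambda$ and $\zeta\in(0,1)$. There is a seeded estimate $\widehat\Phi$ such that $\mathbb E\max_z|\widehat\Phi(z)-\Phi(z)|\le\zeta$ for each prompt, where the maximum is over that prompt's prefixes. One evaluation costs $(TV/\zeta)^{O(\Lambda^2)}$ operations and calls to $g$.*

Both lemmas are proved in Appendix C.1. The second holds because $e^{\Phi/\kappa}$ obeys a linear recursion along any run of mild positions.

### 3.2 Response Theorem

Fix $m\in(0,1]$ and a set $I$ of positions such that

$$m/2\le L_t(g)\le\log V-m/2\qquad\text{for all }t\in I.\tag{6}$$

Positions outside $I$ are allowed a gap of $m$. For $\beta\in\mathbb R^T$, the Lagrangian is therefore

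$$F(\pi,\beta)=L(\pi)-L(g)+\beta\cdot\Delta(\pi)-P(\beta),\qquad P(\beta)=m\sum_{t\notin I}|\beta_t|.\tag{7}$$

**Theorem 3.3.** *Let the reference model $g$, possibly seeded, satisfy (6). Let $R\ge1$ and $\eta\in(0,1)$. For every $\beta\in[-R,R]^T$, one can construct from $g$, $I$ and $\beta$ a seeded model $\pi_\beta$ with*

$$F(\pi_\beta,\beta)\le\eta.$$

*Its next-token probabilities are at least $\xi/V$, where $\xi=(\eta/(8RT^2V))^2$. One evaluation costs $(TVR/\eta)^{O(m^{-6})}$ operations and calls to $g$.*

The proof is in Appendix C.2.

**Remark 3.4.** Lemmas 2.2, 3.1 and 3.2 handle multipliers of bounded total size. For large multipliers we use a *fallback model* that gradually moves toward greedy or uniform generation (Appendix B.2). The cost of this move is independent of $T$ and $V$. By (6) and the penalty $P$, its benefit is proportional to $\|\beta\|_1$.

### 3.3 Position-wise Temperature Scaling (PTS) Algorithm

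Algorithm 1 runs gradient ascent on the multipliers and answers each iterate using Theorem 3.3. Its parameters are listed in Appendix B.3.

> **Algorithm 1: Position-wise Temperature Scaling**
>
> **Input:** base model $q$, samples from $p$, and $m,\epsilon,\delta$.
>
> 1. Estimate each $L_t(q)$ and $H_t(q)$ within $\epsilon/8$. If all estimated gaps have size at most $3\epsilon/4$, return $q$.
> 2. Let $I$ contain the positions whose estimated loss lies in $[3m/4,\ \log V-3m/4]$.
> 3. Apply Lemma D.1 at a position whose estimated gap exceeds $3\epsilon/4$ in size. Call the resulting model $g$.
> 4. Set $\beta^1=0$. For $i=1,\dots,M$, compute an estimate $\widehat\Delta^i$ of $\Delta(\pi_{\beta^i})$. Obtain $\beta^{i+1}$ by a supergradient step on $\beta\mapsto\beta\cdot\widehat\Delta^i-P(\beta)$, projected onto $[-R,R]^T$.
> 5. Let $\bar\pi$ be the seeded model that draws $i$ uniformly as part of its seed and runs $\pi_{\beta^i}$.
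> 6. Store independent seeds $\omega_1,\dots,\omega_J$ for $\bar\pi$ and a universal hash function $\chi$ from prompts to $\{1,\dots,J\}$.
>
> **Output:** the model $\tilde q$ that runs $\bar\pi$ with seed $\omega_{\chi(x)}$ on prompt $x$.

## 4 Theoretical Analysis

We state the two assumptions and the main theorem, and then outline its proof.

**Assumption 4.1.** There is a known $b\ge1$ such that $q(v|z)\ge e^{-b}$ for all $v$ and $z$.

This holds for softmax models with bounded logits. It lets us estimate losses from samples.

**Assumption 4.2.** Two independent prompts coincide with probability at most $\iota$, where $\iota=\tilde\Theta(\delta\epsilon^4/(T^5b^4))$ is specified in Appendix B.3.

This assumption is used only in Step 6, where the prompt supplies the seed. It can be enforced by appending a random string of logarithmic length to each prompt.

Call position $t$ *$m$-regular* if $m\le L_t(q)\le\log V-m$. This is a condition on the average loss, so individual tokens may be deterministic or uniform. For example, a position is $(\log2)$-regular when its perplexity lies between $2$ and $V/2$.

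**Theorem 4.3.** *Let $m\in(0,1]$, $0<\epsilon\le m/4$ and $\delta\in(0,1)$. Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, Algorithm 1 returns a model $\tilde q$ with*

$$L(\tilde q)\le L(q),\qquad |H_t(\tilde q)-L_t(\tilde q)|\le\begin{cases}\epsilon&\text{at every }m\text{-regular position},\\ m+\epsilon&\text{at every other position}.\end{cases}$$

*It uses $\mathrm{poly}(T,b,1/\epsilon,\log(1/\delta))$ samples. Training and each next-token evaluation take time*

$$(TVb/\epsilon)^{O(m^{-6})}\,\mathrm{poly}(1/\delta).$$

*Without Assumption 4.2, the same conclusions hold for the seeded model obtained by omitting Step 6.*

**Remark 4.4.** The theorem does not require $q$ to be close to $p$. If all positions are regular, running it with accuracy $\epsilon/T$ gives $\sum_t|\Delta_t|\le\epsilon$. Theorem 5.2 of Cao et al. (2025) bounds $|\sum_t\Delta_t|$ and assumes a regression oracle.

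**Remark 4.5.** The theorem has three limits. The polynomial has very large degree, so the algorithm is not practical. The total loss does not increase, but the loss at an individual position may. Finally, the fallback model can generate degenerate text, so calibration does not certify quality.

The full proof is in Appendix D. If $q$ is miscalibrated, Step 3 lowers the loss by $\Gamma=\epsilon^2/(16Tb^2)$, and this gain pays for all later errors. Theorem 3.3 and the regret bound for gradient ascent then give

$$\max_{\beta\in[-R,R]^T}F(\bar\pi,\beta)\le\Gamma/2.$$

Taking $\beta=0$ bounds the loss. Taking $\beta$ to be $\pm R$ at one position and zero elsewhere bounds the gap there. A second-moment bound shows that hashing changes these quantities only slightly.

## 5 Conclusion

We showed that entropy can be calibrated at all regular positions simultaneously, in polynomial time, with no regression oracle and no increase in total log loss. The main step replaces a Boltzmann policy with $T$ temperatures by a policy that needs constant nesting depth. It remains open whether time polynomial in $1/\epsilon$ is possible at nearly deterministic or nearly uniform positions, and whether the seed can be removed when prompts often repeat.

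## References

- Abernethy, J., Bartlett, P., and Hazan, E. (2011). Blackwell approachability and no-regret learning are equivalent. *COLT*.
- Ahmed, K. and Singh, S. (2026). Entropy-aligned decoding of LMs for better writing and reasoning. arXiv:2601.01714.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*.
- Braverman, M., Chen, X., Kakade, S., Narasimhan, K., Zhang, C., and Zhang, Y. (2020). Calibration, entropy rates, and memory in language models. *ICML*.
- Cao, S., Valiant, G., and Liang, P. (2025). On the entropy calibration of language models. *NeurIPS*. arXiv:2511.11966.
- Carter, J. L. and Wegman, M. (1979). Universal classes of hash functions. *Journal of Computer and System Sciences*.
- *Efficient calibration via rejection sampling* (2026). arXiv:2612.33043.
- Foster, D. and Vohra, R. (1998). Asymptotic calibration. *Biometrika*.
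- Holtzman, A., Buys, J., Du, L., Forbes, M., and Choi, Y. (2020). The curious case of neural text degeneration. *ICLR*.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kearns, M., Mansour, Y., and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Nachum, O., Norouzi, M., Xu, K., and Schuurmans, D. (2017). Bridging the gap between value and policy based reinforcement learning. *NeurIPS*.
- Todorov, E. (2006). Linearly-solvable Markov decision problems. *NeurIPS*.
- Ziebart, B. (2010). *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Related Work

### A.1 Entropy calibration

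Braverman et al. (2020) introduced the problem and sequence-level temperature scaling. Cao et al. (2025), the closest work, use one parameter per position and relate their adjustment to maximum-entropy reinforcement learning. Ahmed and Singh (2026) adjust token probabilities using entropy over a lookahead window. The preprint arXiv:2612.33043 studies rejection sampling in the same setting. We consulted only its problem setup and therefore omit it from Table 1.

### A.2 Control and online learning

The linear form of the soft Bellman equation at a constant temperature appears in Todorov (2006). Nested rollout estimates go back to Kearns et al. (2002). Steps 4 and 5 follow the reduction from approachability to online learning (Blackwell, 1956; Abernethy et al., 2011), and randomized predictors are classical in calibration (Foster and Vohra, 1998). Lemma D.1 uses the performance difference identity of Kakade and Langford (2002).

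## B Full PTS Algorithm Implementation

In B.1 and B.2, all $\beta_t\le1$. We fix the prompt and the seed of $g$, and write $g$ for $g(\cdot|z)$ when the prefix is clear.

### B.1 Value estimates

At a mild position, put $\mu=g^{1+\beta_t/\kappa}$. A *rollout* from $z$ draws tokens from $\mu/|\mu|$ until it reaches a prefix $z'$ that is complete or is at a sharp position. Let $W$ be the product of the masses $|\mu|$ along the way. Unrolling (4) gives

$$e^{\Phi(z)/\kappa}=\mathbb E\big[We^{\Phi(z')/\kappa}\big].\tag{8}$$

The seed is an $N\times T$ table of independent uniform numbers. Row $i$ drives the $i$-th rollout from every prefix. Set $\widehat\Phi=0$ on complete responses, and

$$\widehat\Phi(z)=\begin{cases}\kappa\log\Big(\frac1N\sum_{i=1}^NW_i\,e^{\widehat\Phi(z_i')/\kappa}\Big)&\text{at mild positions},\\ \mathcal B_z(\widehat\Phi(z\,\cdot))&\text{at sharp positions}.\end{cases}$$

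### B.2 The fallback model

Put $\alpha=m/64$ and $K=256/m$. The model keeps a number $X$, initially $1$, which is a function of the prefix. There are three types of position.

**Type 1: $\tau_t=0$.** Use a point mass on a fixed token.

**Type 2: $\tau_t>K$.** With $f(v)=(1+Vg(v))/2$, use

$$\pi(v)=\big(f(v)^\alpha+1-\mathbb E_uf^\alpha\big)/V.$$

Since $\mathbb E_uf=1$, Jensen's inequality gives $V\pi\ge f^\alpha>0$.

**Type 3: $0<\tau_t\le K$.** Put $\beta'_t=\min\{\beta_t,1/2\}$ and $\tau'_t=1-\beta'_t$. Let $\lambda_t=1/2$ if $t\in I$ and $\lambda_t=1$ otherwise. Let $n_t=V$ if $\beta_t<0$ and $n_t=1$ otherwise. Define

$$\nu=g\,(n_tg)^{\lambda_t\beta'_t/\tau'_t},\qquad w=X^{1/\tau'_t},\qquad \pi=w\nu+(1-w|\nu|)\,j.$$

Here $j=u$ if $\beta_t<0$, and otherwise $j$ is a point mass at a maximizer $v^*$ of $\nu$. After token $y_t$, update

$$X\leftarrow X\big(\nu(y_t)/\pi(y_t)\big)^{\tau'_t}=\big(w\nu(y_t)/\pi(y_t)\big)^{\tau'_t}.$$

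Only type 3 positions change $X$. We have $|\nu|\le1$: for $\beta_t\ge0$ because $\nu\le g$, and for $\beta_t<0$ by Hölder's inequality. By induction, $\pi$ is a distribution and $0<X\le1$.

### B.3 Parameters

With $\xi$ as in Theorem 3.3, set

$$\Gamma=\frac{\epsilon^2}{16Tb^2},\qquad \eta=\frac\Gamma4,\qquad R=\frac{4Tb}\epsilon,\qquad b'=\log\frac V\xi,$$

$$M=\Big\lceil\Big(\frac{4RT(b'+1)}\eta\Big)^2\Big\rceil,\qquad \iota=\frac{\delta\Gamma^2}{48T^3b'^2},\qquad J=\lceil1/\iota\rceil.$$

The step size is $2R/((b'+1)\sqrt M)$. Each $\widehat\Delta^i$ is a difference of empirical averages. It uses enough fresh data, seeds and generations to be accurate within $\eta/(4RT)$ in every coordinate.

## C Proof of Theorem 3.3

### C.1 Lemmas for the Proof of Theorem 3.3

**Lemma C.1 (Change of temperature).** *Let $g,r$ be positive probability vectors, let $\theta\in(0,1]$, and put $c=(1-\theta)/\theta$. One can compute in $O(V)$ operations a probability vector $\pi$ with*

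$$\pi\ge g^{1-\theta}r^\theta,\qquad \mathrm{KL}(\pi\|r)\le c^2\,\mathrm{KL}(\pi\|g).$$

*Proof.* If $r=g$, take $\pi=g$. Otherwise let $A=\{v:r(v)<g(v)\}$ and define

$$\pi=\begin{cases}g^{1-\theta}r^\theta&\text{on }A,\\ g+\sigma(r-g)&\text{off }A,\end{cases}\qquad \sigma=\frac{\sum_A(g-g^{1-\theta}r^\theta)}{\sum_A(g-r)}.$$

This vector has mass one because $\sum_{A^c}(r-g)=\sum_A(g-r)$. On $A$ we have $r\le g^{1-\theta}r^\theta\le(1-\theta)g+\theta r$, so $\theta\le\sigma\le1$. Off $A$ it follows that $\pi\ge(1-\theta)g+\theta r\ge g^{1-\theta}r^\theta$.

Let $k(s)=s-1-\log s$. Then $\mathrm{KL}(\pi\|r)=\sum\pi\,k(r/\pi)$, and likewise for $g$. We compare the two sums term by term.

On $A$, put $s=\log(g/\pi)\ge0$. Then $r/\pi=e^{-cs}$, and

$$k(e^{-cs})\le c^2s^2/2\le c^2k(e^s).$$

Off $A$, put $s=1-g/\pi\in[0,1)$. Then $r/\pi-1=s(1-\sigma)/\sigma\in[0,cs]$, and

$$k(r/\pi)\le c^2s^2/2\le c^2k(1-s).\qquad∎$$

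**Proof of Lemma 3.1.** Write $B=\mathcal B_z(\phi)$ and drop the index $t$.

Suppose the position is sharp and $\tau>0$. Take $\pi=\exp((\log g+\phi-B)/\tau)$. The first inequality in (5) is an equality, and

$$\beta\,\mathrm{Ent}(\pi)-\langle\pi,\phi\rangle+B=-\mathrm{KL}(\pi\|g)\le0.$$

If $\tau=0$, take a point mass at a maximizer $v^*$ of $\log g+\phi$. The first inequality follows from the definition of $B$. The second reduces to $\log g(v^*)\le0$.

Suppose the position is mild. By (4), the equation

$$\kappa\log(r/g)=\beta\log g+\phi-B$$

defines a probability vector $r$. Apply Lemma C.1 with $\theta=\kappa/\tau$. Since $\tau\in[3/4,5/4]$, we have $\theta\le1$ and $c\le2/3$. The pointwise bound in that lemma gives

$$\log g-\tau\log\pi+\phi-B=\kappa\log(r/g)-\tau\log(\pi/g)\le0.$$

Its divergence bound gives

$$\begin{aligned}\beta\,\mathrm{Ent}(\pi)-\langle\pi,\phi\rangle+B&=\kappa\,\mathrm{KL}(\pi\|r)-(\kappa+\beta)\,\mathrm{KL}(\pi\|g)\\&\le\big(\tfrac13-\tfrac12\big)\mathrm{KL}(\pi\|g)\le0.\qquad∎\end{aligned}$$

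**Proof of Lemma 3.2.** Rényi entropies lie in $[0,\log V]$, so $|\mathcal B_z(0)|\le|\beta_t|\log V$ in each case of (4). At mild positions $\mathcal B_z(0)=\kappa\log|\mu|$. Backward induction shows that, for every seed, $|\Phi(z)|$ and $|\widehat\Phi(z)|$ are at most $\log V\sum_{i\ge t}|\beta_i|$. The same bounds place the random variable in (8) in $[V^{-\Lambda/\kappa},V^{\Lambda/\kappa}]$.

There are at most $4\Lambda$ sharp positions, and hence at most $4\Lambda+1$ runs of mild positions. Put $\zeta'=\zeta/(8\Lambda+2)$. At each mild prefix, consider the average of the $N$ samples in (8), computed with the *true* $\Phi(z')$. Call the seed good if every such average is within a factor $e^{\pm\zeta'}$ of its mean.

The prompt has fewer than $V^T$ incomplete prefixes. By Hoeffding's inequality and a union bound, some

$$N=O\Big(V^{4\Lambda/\kappa}\Lambda^2\zeta^{-2}\big(T\log V+\log(\Lambda/\zeta)\big)\Big)$$

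makes the probability of a bad seed at most $\zeta/(4\Lambda\log V)$. No independence between prefixes is needed.

For a good seed, a sharp position does not increase the maximum error, and a mild run adds at most $\zeta'$. The error is therefore at most $\zeta/2$. For any seed it is at most $2\Lambda\log V$, so its expectation is at most $\zeta$.

The recursion has depth $O(\Lambda)$ and branching at most $\max\{N,V\}$, and each rollout costs $O(TV)$. This gives the stated cost. ∎

**Lemma C.2.** *For the fallback model, put $U_t=\beta_t'(H_t(\pi)-\log n_t)\ge0$ at type 3 positions. Then $\sum_tU_t\le32K$. Moreover, along every response,*

$$\sum_{t\text{ of type }3}\tau'_t\log\frac{\nu(y_t)}{\pi(y_t)}\le0.\tag{9}$$

*Proof.* The sum in (9) is the logarithm of the final value of $X$, which is at most $1$.

Fix a type 3 prefix, drop the index $t$, and put $d=1-|\nu|$. We claim that

$$\beta'\big(\mathrm{Ent}(\pi)-\log n\big)\le16\,\tau'\sqrt w\,d.\tag{10}$$

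Let $a=\lambda|\beta'|/\tau'$.

*Case $\beta'<0$.* Here $0<a<1$ and $\nu=g^{1-a}u^a$. For $\bar\nu=\nu/|\nu|$,

$$\log(1/|\nu|)=(1-a)\,\mathrm{KL}(\bar\nu\|g)+a\,\mathrm{KL}(\bar\nu\|u).$$

By convexity of the divergence, the left side of (10) is

$$|\beta'|\,\mathrm{KL}(\pi\|u)\le|\beta'|\,w|\nu|\,\mathrm{KL}(\bar\nu\|u)\le2\tau'w|\nu|\log(1/|\nu|)\le2\tau'wd.$$

*Case $\beta'\ge0$.* Here $\nu=g^{1+a}$. Put $E=\sum\nu\log(1/\nu)$. Since $\tau'+\lambda\beta'\le1$,

$$d=\sum\nu\big(\nu^{-a/(1+a)}-1\big)\ge\frac a{1+a}E\ge\frac{\beta'}2E.$$

Let $s=\sum_{v\ne v^*}\nu(v)$. Each term is at most $1/2$, so $s\le E/\log2$. Using $-(1-ws)\log(1-ws)\le ws$ and $w(1+\log(1/w))\le2\sqrt w$, we obtain

$$\mathrm{Ent}(\pi)\le wE+ws\big(1+\log(1/w)\big)\le4\sqrt w\,E.$$

Thus $\beta'\,\mathrm{Ent}(\pi)\le8\sqrt w\,d$, and (10) follows from $\tau'\ge1/2$.

Now let $Y=X^{1/(2K)}$ and $\theta=\tau'/(2K)\le1/2$, so that $Y=w^\theta\ge\sqrt w$. Let $Y^+$ be its value after a token drawn from $\pi$. Hölder's inequality gives

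$$\mathbb E[Y^+\mid z]=Y\sum\pi^{1-\theta}\nu^\theta\le Y(1-d)^\theta\le Y-\frac{\tau'\sqrt w\,d}{2K}.$$

The process $Y$ starts at $1$, stays nonnegative, and is unchanged at other positions. Hence the expectation of $\sum\tau'\sqrt w\,d$ along a generation is at most $2K$. Combine this with (10). ∎

**Lemma C.3.** *Under (6), the fallback model satisfies*

$$S_\beta(\pi)-P(\beta)\le64K-\frac{m^2}{1024}\|\beta\|_1.$$

*Proof.* Let $C_t=\tau_tL_t(\pi)+\beta_tH_t(\pi)-L_t(g)$, and let $C_t^-=C_t-m|\beta_t|\mathbf 1\{t\notin I\}$. The left side of the claim is $\sum_tC_t^-$. Expectations below include the seed of $g$.

*Type 1.* Here $\beta_t=1$ and $C_t=-L_t(g)$. Thus $C_t^-\le-m/2$ whether or not $t\in I$.

*Type 2.* If $f\ge1$, then $f^\alpha-1\le2\alpha(\sqrt f-1)$. If $1/2\le f\le1$, then $1-f^\alpha\le\alpha\log2$. In both cases $|f^\alpha-1|\le2\alpha\sqrt f$. Bounding the divergence by the chi-squared distance gives

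$$\mathrm{KL}(\pi\|u)\le\mathrm{Var}_u(f^\alpha)\le4\alpha^2.$$

Put $\ell=\mathbb E_p\log f(y_t)\ge-\log2$. Since $f\ge\sqrt{Vg}$, we have $\log V-L_t(g)\le2\ell$. Since $V\pi\ge f^\alpha$, we have $\log V-L_t(\pi)\ge\alpha\ell$. Therefore

$$C_t\le(2-\tau_t\alpha)\,\ell+4\tau_t\alpha^2,\qquad\text{where }\tau_t\alpha>4.$$

If $t\in I$, then $\ell\ge m/4$, so

$$C_t\le-\tau_t\alpha m/8+4\tau_t\alpha^2=-\tau_tm^2/1024.$$

If $t\notin I$, then $C_t\le\tau_t\alpha$ while $m|\beta_t|\ge m\tau_t/2$. In both cases $C_t^-\le-m^2|\beta_t|/1024$.

*Type 3.* If $\beta_t>1/2$, use $\tau_t\le\tau_t'$ and $\beta_tH_t\le2U_t$. Otherwise $\beta_t=\beta_t'$. In either case, the definition of $\nu$ gives

$$C_t\le\mathbb E_p\Big[\tau_t'\log\frac{\nu(y_t)}{\pi(y_t)}\Big]+2U_t+(1-\lambda_t)\beta_t'\big(\log n_t-L_t(g)\big).$$

For $t\in I$, condition (6) bounds the last term by $-m|\beta'_t|/4\le-m|\beta_t|/8$. For $t\notin I$, that term vanishes and the penalty contributes $-m|\beta_t|$. By Lemma C.2, the first two terms sum to at most $64K$ over all type 3 positions.

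Adding the three types proves the claim. ∎

### C.2 Proof of Theorem 3.3

Put $\bar\beta_t=\min\{\beta_t,1\}$ and $\Lambda=2^{24}m^{-3}$. We first construct $\pi$ with

$$S_{\bar\beta}(\pi)-P(\bar\beta)\le\eta/2.\tag{11}$$

If $\|\bar\beta\|_1>\Lambda$, use the fallback model for $\bar\beta$. Since $64K=m^2\Lambda/1024$, Lemma C.3 gives (11).

Otherwise, take $\widehat\Phi$ from Lemma 3.2 with accuracy $\eta/(8T)$. At each prefix, apply Lemma 3.1 with $\phi=\widehat\Phi(z\,\cdot)$. Fix the prompt and all seeds, and let $D=\max_z|\widehat\Phi(z)-\Phi(z)|$. Since $\mathcal B_z$ is $1$-Lipschitz, (5) implies (2) and (3) with $\zeta=2D$. Lemma 2.2 gives $S_{\bar\beta}(\pi)\le4T\,\mathbb ED\le\eta/2$, which implies (11).

In both cases, $\pi$ is a point mass wherever $\beta_t\ge1$. Hence $\beta_tH_t(\pi)=\bar\beta_tH_t(\pi)$ for all $t$. Define

$$\pi_\beta(\cdot|z)=(1-\xi)\pi(\cdot|z)+\xi u.$$

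This mixing raises each $L_t$ by at most $2\xi$. It moves the law of a generated prefix at position $t$ by at most $(t-1)\xi$ in total variation. It changes each conditional entropy by at most $\xi\log V+2\sqrt\xi$. Thus

$$|H_t(\pi_\beta)-H_t(\pi)|\le T\xi\log V+2\sqrt\xi.$$

Where $\beta_t\ge1$, the term $(1-\beta_t)L_t(\pi_\beta)$ is nonpositive. Also $P(\beta)\ge P(\bar\beta)$. We conclude that

$$F(\pi_\beta,\beta)\le\frac\eta2+4RT\xi+RT\big(T\xi\log V+2\sqrt\xi\big)\le\frac\eta2+4RT^2V\sqrt\xi=\eta.$$

Evaluating the fallback model costs $O(TV)$. The other model needs $V$ evaluations of $\widehat\Phi$, so Lemma 3.2 gives the stated cost. ∎

## D Proof of Theorem 4.3

### D.1 Lemmas for the Proof of Theorem 4.3

**Lemma D.1 (Strict improvement).** *Suppose Assumption 4.1 holds, $|\Delta_t(q)|\ge\epsilon/2$, and the sign of $\Delta_t(q)$ is known. There is a seeded model $g$ with positive probabilities such that*

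$$L(g)\le L(q)-\Gamma,\qquad |L_i(g)-L_i(q)|\le\epsilon/2\quad\text{for all }i.$$

*One evaluation uses $O(TV)$ calls to $q$.*

*Proof.* Let $s(y)=-\log q(y_t|x,y_{<t})\in[0,b]$ and $Q(z)=\mathbb E_q[s\mid z]$. Let $\widehat Q(zv)$ be the value of $s$ on one seeded completion of $zv$ under $q$. Define

$$\widehat A(z,v)=\widehat Q(zv)-\sum_{v'}q(v'|z)\widehat Q(zv'),\qquad g(v|z)=q(v|z)\big(1+\gamma\widehat A(z,v)\big),$$

where $\gamma=-\mathrm{sign}(\Delta_t(q))\,\epsilon/(4Tb^2)$.

Each conditional sums to one, and $|\gamma\widehat A|\le\epsilon/4$. This gives positivity and the bound at each position.

The mean of $\widehat A(z,v)$ over the seed is $Q(zv)-Q(z)$. Along a real response these means sum to $s(y)-Q(x)$, whose expectation is $-\Delta_t(q)$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,

$$L(q)-L(g)\ge|\gamma|\,\epsilon/2-T\gamma^2b^2=\Gamma.\qquad∎$$

**Lemma D.2 (Removing the seed).** *Suppose all next-token probabilities of $\bar\pi$ are at least $e^{-b'}$. Under Assumption 4.2, with probability at least $1-\delta/3$, Step 6 changes every $L_t$ and every $H_t$ by at most $\Gamma/(2T)$.*

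*Proof.* Each of these $2T$ quantities is the expectation of a function $G(x,\omega)\in[0,b']$. After Step 6 it becomes

$$Z=\sum_xp(x)\,G(x,\omega_{\chi(x)}).$$

For any fixed $\chi$, the mean of $Z$ is the original quantity, and terms with different hash values are independent. Under universal hashing, two distinct prompts share a value with probability at most $1/J$ (Carter and Wegman, 1979). Therefore

$$\mathrm{Var}\,Z\le b'^2\Big(\sum_xp(x)^2+\frac1J\Big)\le2\iota b'^2.$$

Chebyshev's inequality and a union bound give failure probability at most $16T^3\iota b'^2/\Gamma^2=\delta/3$. ∎

### D.2 Proof of Theorem 4.3

Every estimated loss or entropy is the mean of a variable in $[0,\max\{b,b'\}]$. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates in Steps 1 and 4 accurate with probability at least $1-2\delta/3$. Since $\log V\le b$, the sample count has the stated form. We work on this event.

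If Step 1 returns $q$, then all its gaps have size at most $\epsilon$ and we are done. Otherwise the position chosen in Step 3 has $|\Delta_t(q)|>\epsilon/2$, and its estimated sign is correct. Lemma D.1 therefore applies.

The set $I$ contains every $m$-regular position. It also satisfies (6), because

$$3m/4-\epsilon/8-\epsilon/2\ge m/2.$$

We use the regret bound for projected gradient ascent (Zinkevich, 2003). On a convex set of diameter $D$, for any sequence of concave functions with supergradients of norm at most $G$, the step size $D/(G\sqrt M)$ gives average regret at most $DG/\sqrt M$. Here $D=2R\sqrt T$ and $G=(b'+1)\sqrt T$, so the average regret in Step 4 is at most $\eta/2$. Replacing the estimated gaps by the true gaps adds at most $2RT\cdot\eta/(4RT)=\eta/2$.

Because the index $i$ is part of the seed, $F(\bar\pi,\beta)$ is the average of the values $F(\pi_{\beta^i},\beta)$. Theorem 3.3 now gives, for every $\beta\in[-R,R]^T$,

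$$F(\bar\pi,\beta)\le\frac1M\sum_{i=1}^MF(\pi_{\beta^i},\beta^i)+\eta\le2\eta=\Gamma/2.$$

Taking $\beta=0$ yields

$$L(\bar\pi)\le L(g)+\Gamma/2\le L(q)-\Gamma/2.$$

Next take $\beta_t=R\,\mathrm{sign}(\Delta_t(\bar\pi))$ and set the other coordinates to zero. Since $L(\bar\pi)\ge0$ and $L(g)\le Tb$,

$$|\Delta_t(\bar\pi)|-m\mathbf 1\{t\notin I\}\le\frac{\Gamma/2+Tb}R\le\frac\epsilon2.$$

This proves the claim for the seeded model, without Assumption 4.2.

By Lemma D.2, except with probability $\delta/3$, Step 6 adds at most $\Gamma/2$ to the total loss and changes each gap by at most $\Gamma/T\le\epsilon/2$. This proves the claim for $\tilde q$.

Finally, the algorithm stores polynomially many seeds and makes polynomially many model evaluations. Theorem 3.3 and Lemma D.1 bound the cost of each evaluation by $(TVb/\epsilon)^{O(m^{-6})}$. ∎
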